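# Counting non-dominated k-partitions with attractive imprecise probabilistic edges

Claude

*Autonomous unpublished manuscript*

**Abstract** When the probability that two elements belong together is only known to lie in an interval, the most probable $k$-partition is replaced by a set of non-dominated ones. We study how large this set can be. We assume that all probabilities lie in $[1/2,1)$, that the pairs with lower probability above $1/2$ connect the $n$ elements, and that each log-odds is known up to a factor $\alpha\ge1$. For fixed $k$ and $\alpha$, we prove that there are $O(n^{\lfloor\alpha(k-1)\rfloor+1})$ non-dominated $k$-partitions. We construct instances attaining this bound when $k=2$ or $\alpha\ge 2$, and coming within a factor $O(n)$ of it otherwise. The best bound given by the theory of near-minimum cuts is $O(n^{\lfloor\alpha k\rfloor})$.

## 1 Introduction

Davot et al. (2022) treat clustering under interval probabilities as a robust decision problem, whose answer is the list of all non-dominated $k$-partitions. They prove that finding one of them is NP-hard, identify three easy cases, and approximate the list by contracting edges. The length of the list limits any improvement of their methods, and two of their easy cases already have exponentially long lists.

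We consider *attractive* instances, where the evidence on each pair is either neutral or in favour of grouping it. Most probable partitions are then minimum $k$-cuts for the log-odds. If each log-odds is known up to a factor $\alpha$, a basic question arises: how many different $k$-cuts can become minimum when every edge weight may vary by a factor $\alpha$?

Every such cut is within a factor $\alpha$ of the minimum, so bounds on near-minimum cuts apply. Karger (2000) proved the bound $O(n^{\lfloor2\alpha\rfloor})$ for $k=2$. Gupta et al. (2022) proved $O(n^{\alpha k})$ for every fixed $k$, and Cong and Xu (2026) sharpened this to $O(n^{\lfloor\alpha k\rfloor})$, which is optimal for near-minimum cuts. We know of no earlier bound that exploits the stronger property of being minimum for some admissible weights.

In this paper, we lower the exponent to $\lfloor\alpha(k-1)\rfloor+1$ for connected instances, and show that this is optimal when $k=2$ or $\alpha\ge2$. For two clusters, the exact exponent is thus $\lfloor\alpha\rfloor+1$, about half of Karger's for large $\alpha$. In particular, the list stays quadratic for every $\alpha<2$, while the number of near-minimum cuts can be cubic at $\alpha=3/2$. We also deduce a limit on the contraction heuristic that holds for every choice of contracted edges.

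## 2 Notations and problem definition

Let $G$ be a complete graph on a set $V$ of $n$ vertices, and let $2\le k\le n$. A *$k$-partition* $P$ divides $V$ into $k$ non-empty blocks, and $\partial P$ is the set of edges joining different blocks. For $U\subseteq V$, we write $\delta(U)$ for the edges with exactly one end in $U$, and $I(U)$ for the edges with at least one end in $U$. The weight of an edge set is the sum of the weights of its edges.

An *imprecise probabilistic graph* gives each edge $e$ an interval $[\underline p_e,\overline p_e]$. A *realisation* $R$ selects a value $R(e)$ in each interval, and gives $P$ the probability
$$R(P)=\prod_{e\notin\partial P}R(e)\prod_{e\in\partial P}(1-R(e)).$$
We say that $Q$ *dominates* $P$ if $R(Q)>R(P)$ for every $R$. The set of non-dominated $k$-partitions is denoted $\mathcal M_{G,k}$.

The *log-odds* of $p$ is $\log_2\frac p{1-p}$. Let $\underline w(e)$ and $\overline w(e)$ be the log-odds of $\underline p_e$ and $\overline p_e$. For $\alpha\ge1$, an instance is *$\alpha$-attractive* if

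- all intervals are contained in $[1/2,1)$,
- $\overline w(e)\le\alpha\,\underline w(e)$ for every edge $e$, and
- the edges with $\underline p_e>1/2$ form a connected spanning subgraph.

Our problem is to estimate $N_{k,\alpha}(n)$, the maximum of $|\mathcal M_{G,k}|$ over $\alpha$-attractive instances on $n$ vertices. Throughout, $k$ and $\alpha$ are fixed, hidden constants depend only on them, and
$$r=k-1,\qquad \beta=\alpha r+1,\qquad d=\lfloor\beta\rfloor .$$

The upper bound is proved in a setting that is stable under contraction. Consider a loopless multigraph with weights $w\ge0$ in which every $k$-partition $Q$ satisfies $w(\partial Q)\ge1$. A set $\mathcal F$ of its $k$-partitions is a *certified family* if every $P\in\mathcal F$ satisfies $w(\partial P)\le\alpha$ and
$$w(\partial P)\le w(\partial Q\cap\partial P)+\alpha\,w(\partial Q\setminus\partial P)\quad\text{for every $k$-partition }Q.\tag{1}$$
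Condition (1) says that $P$ is a certified solution in the sense of Makarychev and Makarychev (2020).

*Property 1* For an $\alpha$-attractive instance, $\mathcal M_{G,k}$ is a certified family for $w=\underline w/\lambda$, where $\lambda=\min_Q\underline w(\partial Q)$.

***Proof*** Connectivity gives $\lambda>0$. The minimum over $R$ of $\log_2(R(Q)/R(P))$ is
$$\underline w(\partial P\setminus\partial Q)-\overline w(\partial Q\setminus\partial P).$$
If $P$ is non-dominated, this is at most $0$ for every $Q$, which implies (1). Taking $Q$ of weight $1$ in (1) gives $w(\partial P)\le\alpha$. □

For a partition $\Pi$ of the vertices, let $\mathcal F_\Pi$ be the set of members of $\mathcal F$ that split no block of $\Pi$. *Contracting* $\Pi$ turns each block into a vertex, deletes loops and keeps parallel edges. Every $k$-partition of the contracted graph is a $k$-partition of the original graph with the same crossing edges. This gives the next property.

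*Property 2* If $\mathcal F$ is a certified family, then $\mathcal F_\Pi$ is a certified family in the graph obtained by contracting $\Pi$.

## 3 Analysis

### 3.1 Lower bound

We subdivide the edges of a small multigraph, as Henzinger and Williamson (1996) and Cong and Xu (2026) do for near-minimum cuts. In our setting the multigraph must also satisfy a density condition, close to that of strongly balanced graphs (Ruciński and Vince, 1986).

Let $H$ be a connected loopless multigraph on $k$ vertices. For $Y\subseteq E(H)$, let $\operatorname{rk}(Y)$ be $k$ minus the number of components of $(V(H),Y)$. We call $H$ a *template* if
$$|Y|\le\alpha\operatorname{rk}(Y)\quad\text{for every }Y\subsetneq E(H).$$

**Construction 1** *Given a template $H$ with $t$ edges and an integer $n\ge k+t$, build an $\alpha$-attractive instance as follows.*

- *Replace the edges of $H$ by internally disjoint paths, distributing $n-k$ new vertices among them as evenly as possible.*
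- *Give each path edge the interval $[2/3,\ 2^\alpha/(1+2^\alpha)]$, whose log-odds range over $[1,\alpha]$.*
- *Give every other pair the precise probability $1/2$.*

**Lemma 1** *This instance has at least $(\lfloor (n-k)/t\rfloor+1)^t$ non-dominated $k$-partitions.*

***Proof*** Choose one edge on each path. Deleting these edges from the subdivision leaves $k$ components, one for each vertex of $H$. They form a $k$-partition $P$ that cuts exactly the chosen path edges, so different choices give different partitions. Consider the realisation with log-odds $1$ on the chosen edges and $\alpha$ on the other path edges. Then $\partial P$ has weight $t$.

Let $Q$ be any $k$-partition, and let $x_e$ be the number of edges that it cuts on the path replacing $e\in E(H)$. By connectivity, $Y=\{e: x_e=0\}$ is a proper subset of $E(H)$. Deleting $\partial Q$ from the subdivision leaves exactly
$$k-\operatorname{rk}(Y)+\sum_{e\notin Y}(x_e-1)$$
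components, and this number is at least $k$. Hence the weight of $\partial Q$ is at least
$$\sum_{e\notin Y}\bigl(1+\alpha(x_e-1)\bigr)\ \ge\ t-|Y|+\alpha\operatorname{rk}(Y)\ \ge\ t.$$
So $P$ is most probable under this realisation, and is therefore non-dominated. □

**Theorem 1** *If $k=2$, or $\alpha\ge2$, or $\alpha<k/(k-1)$, then $N_{k,\alpha}(n)=\Omega(n^{d})$. In all cases, $N_{k,\alpha}(n)=\Omega(n^{d-1})$.*

***Proof*** By Lemma 1, it suffices to find templates with the required numbers of edges. If $k=2$, take $d=\lfloor\alpha\rfloor+1$ parallel edges. If $\alpha<k/(k-1)$, then $d=k$ and we take a cycle.

For the other cases, given $\sigma\ge1$, put $\tau=\sigma-1$. Let $H_\sigma$ consist of the path $0,1,\dots,r$ together with $\lfloor\tau i\rfloor-\lfloor\tau(i-1)\rfloor$ additional edges between $0$ and $i$, for $1\le i\le r$. It has $\lfloor\sigma r\rfloor$ edges.

We claim that a non-empty vertex set $S$ spans at most $\sigma(|S|-1)$ edges of $H_\sigma$. This is clear if $0\notin S$. Otherwise, split $S\setminus\{0\}$ into maximal runs of consecutive integers. A run of $j$ integers starting at $1$ accounts for $j$ path edges and at most $\tau j$ additional edges. Any other run of $j$ integers accounts for $j-1$ path edges and at most $\tau j+1$ additional edges. This proves the claim. Summing over components gives $|Y|\le\sigma\operatorname{rk}(Y)$ for all $Y\subseteq E(H_\sigma)$. In particular, $H_\alpha$ is a template with $d-1$ edges.

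Finally, let $\alpha\ge2$, and add to $H_{\alpha-1}$ a cycle of $k$ new edges through all its vertices. The result has $\lfloor(\alpha-1)r\rfloor+k=d$ edges. Let $Y$ be a proper subset of them. If $\operatorname{rk}(Y)=r$, then $|Y|\le d-1\le\alpha r$. Otherwise $Y$ misses an edge of the new cycle, so it contains at most $\operatorname{rk}(Y)$ edges of that cycle. It also contains at most $(\alpha-1)\operatorname{rk}(Y)$ other edges. Hence we have a template. □

### 3.2 Upper bound

**Theorem 2** *For fixed $k\ge2$ and $\alpha\ge1$, a certified family on $n$ vertices has $O(n^d)$ members. Consequently, $N_{k,\alpha}(n)=O(n^{\lfloor\alpha(k-1)\rfloor+1})$.*

The idea is that each factor $n$ in the size of a family costs almost a fraction $1/\beta$ of the weight of its cuts. We find an edge set of bounded weight in which a proportion $\Omega(1/n)$ of the members place that much weight. We then restrict to these members and repeat. There is not enough weight for $d+1$ rounds.

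Fix a real $\theta$ with $1/(d+1)<\theta<1/\beta$. Then fix $\varepsilon$, an integer $s$, and $\eta$ such that
$$\varepsilon=\frac{1-\beta\theta}{3\alpha r},\qquad \ln\frac{s}{100\alpha^2r}>48r\Bigl(2\alpha r+\frac{3\alpha}{\varepsilon}\Bigr),\qquad \eta=\frac{\varepsilon}{s^2}.\tag{2}$$

The *volume* of a vertex set $U$ is $\sum_{v\in U}\bigl(1+w(\delta(\{v\}))\bigr)$. The set is *small* if its volume is at most $s$, and *large* otherwise. A small set satisfies $|U|\le s$ and $w(I(U))\le s$.

Two vertices form a *strong pair* if the edges between them weigh at least $\eta$ in total. A *patch* is a non-empty small set that is connected by its strong pairs. Any patch can be grown from one vertex in fewer than $s$ steps, with at most $s/\eta$ choices for the next vertex at each step. A graph on $n$ vertices therefore has at most $cn$ patches, where $c=(1+s/\eta)^s$.

The *classes* of a sequence of partitions are the blocks of their common refinement. Counting such regions is a standard tool for small cuts (Gupta et al., 2019, 2022). The following averaging argument also appears in Cong and Xu (2026, Lemma 1).

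**Lemma 2** *A sequence of $m\ge1$ members of a certified family has at most $2\alpha rm$ classes.*

***Proof*** There are $q\ge k$ classes, and their boundaries have total weight at most $2\alpha m$. Isolating the $r$ classes with the lightest boundaries gives a $k$-partition of weight at most $2\alpha rm/q$. This weight is at least $1$. □

The next lemma concerns an auxiliary multigraph, whose edges we call *links*.

**Lemma 3** *Let $J$ be a loopless multigraph with a root $o$, with $a$ other vertices, and with $\ell$ links. If every set of $r$ non-root vertices meets at least $r+2$ links, then*
$$\ell\ge\Bigl(1+\frac1{6r}\Bigr)a-\frac{3r}2 .$$

***Proof*** Let $V_1,V_2,V_3$ be the sets of non-root vertices of degree at most $1$, exactly $2$, and at least $3$. The hypothesis gives $|V_1|<r$. Let $\Delta$ be the sum of the degrees in $V_3\cup\{o\}$. Since $x\ge2+x/3$ for $x\ge3$, summing degrees gives
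$$2\ell\ge2(a-r)+\Delta/3,\qquad\text{that is,}\qquad \Delta\le6(\ell-a+r).$$

The components of $J[V_2]$ are paths and cycles. Each path has fewer than $r$ vertices, because $r$ consecutive vertices would meet at most $r+1$ links. The cycles have fewer than $r$ vertices in total, since otherwise some whole cycles and at most one arc would give $r$ vertices meeting at most $r+1$ links. Each path sends two links to $V_1\cup V_3\cup\{o\}$, so there are at most $(\Delta+r)/2$ paths. Therefore
$$a\le r+\frac\Delta3+r+\frac{r(\Delta+r)}2\le r\Delta+3r^2\le6r(\ell-a)+9r^2,$$
which rearranges to the claim. □

Now fix an edge set $F$, which will hold the edges used in earlier rounds. A partition $P$ is *concentrated on* a vertex set $U$ if
$$w\bigl((\partial P\cap I(U))\setminus F\bigr)>\theta\,w(\partial P).$$

Let $P_1,\dots,P_m$, with $m\ge2$, be members of a certified family, repetitions being allowed. An *$i$-class* is a class of the sequence with its $i$th term omitted. The index $i$ is *bad* if $P_i$ is concentrated on a patch or on a small $i$-class. Let $Z$ be the set of edges that

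- belong to $F$, or
- belong to $\partial P_i$ for at least two indices $i$, or
- belong to $\partial P_i$ for a bad index $i$.

We show that, unless $Z$ is heavy, the last partition added to the sequence creates on average more than its share of the small classes. The auxiliary graph in the proof is inspired by the one-inclusion graph of Haussler et al. (1994).

**Lemma 4** *Let $a$ be the number of small classes, and $a^{(i)}$ the number of small $i$-classes. Then*
$$\sum_{i=1}^m\bigl(a-a^{(i)}\bigr)\ \ge\ \Bigl(1+\frac1{6r}\Bigr)a-\frac{3w(Z)}\varepsilon-2r .$$

***Proof*** In each small class $B$, choose a connected component $B^*$ of the graph of strong pairs on $B$. It is a patch, and the edges between $B^*$ and $B\setminus B^*$ weigh at most $s^2\eta=\varepsilon$.

We build a multigraph $J$ whose vertices are the small classes and a root $o$. Each link has an index and *carries* a set of edges. For each $i$ and each $i$-class $A$, we create links of index $i$ as follows.

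- If $A$ is small, all classes inside $A$ are small. Join them by a spanning tree, each link of which carries $(\partial P_i\cap I(A))\setminus Z$.
- If $A$ is large, join each small class $B\subseteq A$ to $o$ by a link carrying $(\partial P_i\cap I(B^*))\setminus Z$.

Exactly $a-a^{(i)}$ links have index $i$. Each of them carries weight at most $\theta w(\partial P_i)$. Indeed, it carries nothing if $i$ is bad, and otherwise the bound follows from $F\subseteq Z$ and the definition of a bad index.

Call a small class $B$ *clean* if $w(\delta(B)\cap Z)\le\varepsilon$. An edge leaves at most two classes, so the number $a'$ of clean classes is at least $a-2w(Z)/\varepsilon$.

We claim that, for a clean class $B$, the links at $B$ carry all of $\delta(B^*)$ except for weight at most $2\varepsilon$. The edges of $\delta(B^*)$ inside $B$ weigh at most $\varepsilon$, and so do those in $\delta(B)\cap Z$. Any other edge $e\in\delta(B^*)$ leaves $B$ and is not in $Z$, so it belongs to $\partial P_i$ for exactly one $i$. Both ends of $e$ then lie in one $i$-class $A\supsetneq B$. Whether $A$ is small or large, $B$ meets a link of index $i$, and that link carries $e$. This proves the claim.

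Assume that $a'>r$, and suppose that some $r$ clean classes $B_1,\dots,B_r$ meet at most $r+1$ links. The sets $B_1^*,\dots,B_r^*$ and their non-empty complement form a $k$-partition $Q$. These links carry all of $\partial Q$ except for weight at most $2r\varepsilon<1$, so there is at least one such link. Let $M$ be the heaviest set carried by one of them, and let $i$ be the index of that link. Since $M\subseteq\partial P_i$ and $w(\partial P_i)\ge1$,
$$
\begin{aligned}
w(\partial Q\cap\partial P_i)+\alpha w(\partial Q\setminus\partial P_i)
&\le w(M)+\alpha\bigl(r\,w(M)+2r\varepsilon\bigr)\\
&\le\beta\theta\,w(\partial P_i)+\tfrac23(1-\beta\theta)\\
&<w(\partial P_i).
\end{aligned}
$$
This contradicts (1). Hence any $r$ clean classes meet at least $r+2$ links.

Identify the small classes that are not clean with $o$, and delete loops. By Lemma 3, $J$ has at least $(1+\frac1{6r})a'-\frac{3r}2$ links. This also holds when $a'\le r$, as the bound is then negative. Substituting $a'\ge a-2w(Z)/\varepsilon$ completes the proof. □

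Lemma 2 forbids superlinear growth of the number of classes. Comparing it with Lemma 4 on random sequences yields one round of the argument.

**Lemma 5** *There is a constant $K\ge 1$ with the following property. Let $\mathcal F$ be a certified family on $n$ vertices with $|\mathcal F|\ge K$, and let $F$ be an edge set with $w(F)\le ds$. Then there is an edge set $F'$ with $w(F')\le s$ such that at least $|\mathcal F|/(Kn)$ members $P$ satisfy*
$$w\bigl((\partial P\cap F')\setminus F\bigr)>\theta\,w(\partial P).$$

***Proof*** *Contraction.* Choose a partition $\Pi$ of the vertices maximising $|\mathcal F_\Pi|/\sqrt{|\Pi|}$. Put $\nu=|\Pi|$ and $\mathcal F'=\mathcal F_\Pi$. Comparison with the partition into singletons gives
$$|\mathcal F'|/\nu\ \ge\ |\mathcal F|/\sqrt{n\nu}\ \ge\ |\mathcal F|/n.\tag{3}$$
Comparison with the common refinement of $\mathcal F$, using Lemma 2, gives $k^\nu\ge|\mathcal F'|\ge\sqrt{K/(2\alpha r)}$. Thus we can make $\nu$ as large as needed by increasing $K$.

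Contract $\Pi$ and work in the resulting graph, where $\mathcal F'$ is certified by Property 2. Maximality has two consequences.

1. Any two vertices are separated by a member of $\mathcal F'$, since otherwise we could merge them. Choosing members greedily, at most $\nu-1$ of them separate all pairs. The total edge weight is therefore at most $\alpha\nu$, and the total volume is at most $3\alpha\nu$.
2. For any partition with at most $\nu/4$ blocks, at least half of the members of $\mathcal F'$ split one of its blocks.

If at least $|\mathcal F'|/(K\nu)$ members of $\mathcal F'$ are concentrated on some small set $U$, then $F'=I(U)$ works by (3). Toward a contradiction, suppose that there is no such $U$.

*Sampling.* Draw $P_1,P_2,\dots$ independently and uniformly from $\mathcal F'$. Let $a_m$ be the expected number of small classes of the first $m$ terms, and let $u_m$ be the expected weight of $\partial P_1\cup\dots\cup\partial P_m$. Put
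$$m_0=\lceil12\alpha\nu/s\rceil,\qquad m_1=\lfloor\nu/(8\alpha r)\rfloor .$$
We take $K$, and hence $\nu$, large enough that
$$\frac{3\alpha(c+1)}{\varepsilon K}\le\frac1{96r},\qquad \frac{3ds}\varepsilon+2r\le\frac{m_0}{96r},\qquad \frac{m_1}{m_0}\ge\frac s{100\alpha^2r}.\tag{4}$$

Let $m_0<m\le m_1$. By Lemma 2, there are at most $\nu/4$ classes throughout the first $m$ draws. By consequence 2, each draw increases their number with probability at least $1/2$. By consequence 1, at most $3\alpha\nu/s$ classes are large. Hence
$$a_m\ge m/2-3\alpha\nu/s\ge m/4.\tag{5}$$

Next we bound the expected weight of $Z$ for the first $m$ terms. There are at most $(c+1)\nu$ patches and small $i$-classes, and they are independent of $P_i$. So $i$ is bad with probability at most $(c+1)/K$. By symmetry, the edges cut by exactly one term have expected weight $m(u_m-u_{m-1})$. Those cut by at least two terms therefore have expected weight $mu_{m-1}-(m-1)u_m$. It follows that
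$$\mathbb E\,w(Z)\le ds+mu_{m-1}-(m-1)u_m+\frac{\alpha(c+1)m}K.\tag{6}$$

*Summation.* By symmetry, the left side of Lemma 4 has expectation $m(a_m-a_{m-1})$. Taking expectations in that lemma and using (4), (5) and (6), we obtain
$$(m-1)a_m-ma_{m-1}+\frac3\varepsilon\bigl(mu_{m-1}-(m-1)u_m\bigr)\ \ge\ \frac m{24r}-\frac m{96r}-\frac m{96r}=\frac m{48r}.$$
Define $\Phi_m=(a_m-3u_m/\varepsilon)/m$. The left side above equals $m(m-1)(\Phi_m-\Phi_{m-1})$. Dividing by $m(m-1)$ and summing over $m_0<m\le m_1$ gives
$$\Phi_{m_1}-\Phi_{m_0}\ \ge\ \frac1{48r}\ln\frac{m_1}{m_0}\ >\ 2\alpha r+\frac{3\alpha}\varepsilon,$$
by (2) and (4). However, $0\le a_m\le2\alpha rm$ and $0\le u_m\le\alpha m$, so every $\Phi_m$ lies in $[-3\alpha/\varepsilon,\,2\alpha r]$. This is a contradiction. □

***Proof of Theorem 2*** Suppose that a certified family $\mathcal F_0$ has at least $K(Kn)^d$ members, and put $F_0=\emptyset$. For $j=0,\dots,d$, apply Lemma 5 to $\mathcal F_j$ and $F_j$. Let $\mathcal F_{j+1}$ be the subfamily that it provides, and let $F_{j+1}=F_j\cup F'$. Every application is valid because, by induction,
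$$|\mathcal F_j|\ge K(Kn)^{d-j}\quad\text{and}\quad w(F_j)\le js .$$
The last family has at least $|\mathcal F_d|/(Kn)>0$ members. Let $P$ be one of them. The $d+1$ sets $\partial P\cap(F_{j+1}\setminus F_j)$ are disjoint, and each weighs more than $\theta w(\partial P)$. This is impossible, since $(d+1)\theta>1$. The bound on $N_{k,\alpha}(n)$ follows from Property 1. □

## 4 Limits of the contraction heuristic

The heuristic of Davot et al. (2022) selects a set $X$ of edges, called a *pattern*, and contracts it. It then examines all $k$-partitions of the reduced graph. It can only return partitions that *respect* $X$, meaning that they cut no edge of $X$. In some of their experiments it misses most of $\mathcal M_{G,k}$. On our instances, no choice of pattern avoids this loss while substantially shrinking the graph.

**Theorem 3** *Let $k=2$ or $\alpha\ge2$. For every large $n$, there is an $\alpha$-attractive instance on $n$ vertices with the following property. Any pattern whose contraction leaves $\nu$ vertices is respected by only a fraction $O((\nu/n)^d)$ of $\mathcal M_{G,k}$.*

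***Proof*** Take the instance of Theorem 1, for which $|\mathcal M_{G,k}|=\Omega(n^d)$. By Properties 1 and 2, the members respecting the pattern form a certified family on $\nu$ vertices. By Theorem 2, there are $O(\nu^d)$ of them. □

Recovering a fixed positive fraction of the list thus requires $\nu=\Omega(n)$. The final step of the heuristic then takes exponential time, although the list has polynomial length.

## 5 Conclusion

For $\alpha$-attractive instances with fixed $k$ and $\alpha$, we have shown that
$$N_{k,\alpha}(n)=\Theta\bigl(n^{\lfloor\alpha(k-1)\rfloor+1}\bigr)$$
whenever $k=2$, $\alpha\ge2$ or $\alpha<k/(k-1)$. In the remaining range, where $k\ge3$ and $k/(k-1)\le\alpha<2$, our bounds differ by a factor of order $n$, and we leave the exponent open.

Both the sign condition and the bound on imprecision matter. With the precise probability $0.4$ on every edge, all balanced partitions are non-dominated (Davot et al., 2022, Theorem 3). With $k=2$ and $\alpha=n-3$, Construction 1 applied to $n-2$ parallel edges gives at least $2^{n-2}$ non-dominated partitions.

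Our upper bound has very large constants, and its proof gives no enumeration algorithm, because the contraction in Lemma 5 depends on the family being counted. A natural next question is whether the list can be computed in time $n^{\alpha(k-1)+O_k(1)}$ for fixed $k$ and $\alpha$.
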